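# Computing Normal-Form Logistic QRE to High Precision Is PPAD-Complete in Two-Player Perfect-Information Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic quantal response equilibrium (QRE) of the reduced normal form underlies recent path-following methods for equilibrium selection in extensive-form games. Under perfect information, both a Nash equilibrium and the agent QRE are obtained by one backward pass through the tree. We ask whether the normal-form QRE is also easy to compute. When the rationality parameter and the accuracy are written in binary, we show that approximating it is PPAD-complete for two-player centipede games with a prescribed reference profile. The same holds for the standard, uniform reference profile in two-player perfect-information games without chance moves or payoff ties. The centipede result extends to the perturbed QRE variant with trembles proportional to the reference profile. The proof turns the equilibrium conditions into a reversible two-register program that evaluates Boolean circuits. For a fixed number of players, we also give an algorithm polynomial in the game size, the rationality parameter, and the inverse accuracy. For an unbounded number of players, the problem is PPAD-complete even when the last two quantities are polynomially bounded.

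## 1. Introduction

Games of perfect information are the simplest extensive-form games to solve, since backward induction finds a subgame perfect equilibrium in linear time. In games such as Rosenthal's centipede [1], however, this equilibrium describes observed play poorly. Logistic QRE, due to McKelvey and Palfrey [2], replaces best responses with payoff-sensitive random choice. It can be applied node by node, which gives the agent QRE [3], or to the reduced normal form. Nagel and Tang [4], for instance, applied a quantal response model to centipede games played in the reduced normal form. Under perfect information, the agent QRE is unique and is computed by a smoothed backward induction.

The normal-form model also serves for equilibrium selection. Turocy [5] treated it as a homotopy, and Cao et al. [6] added trembles so that its limit points are perfect. Ling et al. [7] expressed it in sequence form for two-player zero-sum games, where it becomes a convex–concave problem. Hou et al. [8] obtained a sequence-form system for the perturbed variant in $n$-player games and traced its solution path. Under perfect information, their characterization becomes a two-way recursion: realization weights travel from the root to the leaves, and partition functions travel back. This paper asks whether that recursion can be solved efficiently, as backward induction can.

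Existing complexity results do not settle the question. Computing a Nash equilibrium of a bimatrix game is complete for the class PPAD [9–11]. This hardness passes to quantal response models because they approximate Nash equilibria at high rationality; see Milec et al. [12] for such an argument. Zhang et al. [13] recently showed that even normal-form proper equilibria of extensive-form games have the same complexity as Nash equilibria. These lower bounds all come from hard Nash instances, which perfect-information games do not supply. The closest earlier work is that of Deligkas et al. [14]. Building on Mehta [15], they proved PPAD-hardness for polymatrix games on a path, using circuits of bounded width for the two-dimensional Brouwer problem [16]. Their games have an unbounded number of simultaneously moving players.

Our proof also draws on work about computation with few registers. Ben-Or and Cleve [17] evaluated formulas with three registers, and Bringmann et al. [18] showed that two suffice in the limit. Turaev [19] approximated symplectic maps by compositions of Hénon-like maps. We use Bennett's device of undoing a computation [20] in a form related to reverse differentiation [21]. We also use trigonometric interpolation of integer operations, as in Koiran and Moore [22], and averaging over shifted samples, as in [10].

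We prove that normal-form logistic QRE is PPAD-complete for two-player centipede games with a prescribed reference profile, when the numerical data are written in binary. The reduced normal form of a centipede game has only linearly many strategies, so the difficulty is unrelated to the exponential growth that the sequence form removes. Two obstacles arise. Only two numbers travel toward the root, so they must hold an entire computation. Moreover, either player can suppress the other's incentives by stopping early, so the computation must be controlled for all reach probabilities. The result extends to the uniform reference profile, once a three-move endgame is appended, and to the variant of [6,8] with proportional trembles. We also show that the binary encoding is essential for a fixed number of players, unless PPAD = FP, and unnecessary when the number of players grows.

Section 2 defines the computational problem. Section 3 rewrites the equilibrium conditions of a centipede game as a sequence of gates, and Section 4 shows that these gates evaluate Boolean circuits. Section 5 proves the two-player hardness results. Section 6 treats the dependence on the number of players, and Section 7 concludes.

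## 2. Preliminaries and the Computational Problem

### 2.1. Logistic QRE under Perfect Information

Throughout, $\Gamma$ is a finite $n$-player game of perfect information without chance moves. Input games have rational payoffs in $[0,1]$. Table 1 lists the notation, and distances are measured in the maximum norm.

**Table 1. Notation**

| Symbol | Explanation |
|---|---|
| $V$ | Number of nodes of $\Gamma$ |
| $u^i$ | Payoff function of player $i$ |
| $\sigma^i$ | Mixed strategy of player $i$ in the reduced normal form |
| $\gamma$ | Realization-plan profile |
| $r_i(h)$ | Weight that $\gamma^i$ gives to player $i$'s sequence leading to node $h$ |
| $\beta^0$ | Prescribed rational, completely mixed behavior profile |
| $\sigma^0,\gamma^0,r^0$ | Reference profile, realization plans, and weights induced by $\beta^0$ |
| $\lambda,\tau,\mu$ | Rationality parameter, tremble weight, and accuracy |

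For $\lambda>0$ and $\tau\in[0,1)$, the *response* to $\gamma$ is the mixed-strategy profile
$$
\sigma^i(s^i)\ \propto\ \sigma^{0i}(s^i)\exp\Big(\lambda\,u^i\big(s^i,(1-\tau)\gamma^{-i}+\tau\gamma^{0,-i}\big)\Big).\tag{1}
$$
Let $\mathcal R(\gamma)$ denote its realization-plan profile.

**Definition 1.** A profile $\gamma$ is a *$\mu$-approximate QRE* if $\|\gamma-\mathcal R(\gamma)\|\le\mu$. When $\mu=0$, the response to $\gamma$ is an *exact QRE*.

Standard logistic QRE is the case of uniform $\sigma^0$ and $\tau=0$. The variant of [6,8] at path parameter $t$, with perturbation vector $\varepsilon_0\sigma^0$, is the case
$$
\lambda=e^{1/t-1}-1,\qquad \tau=t\varepsilon_0.\tag{2}
$$

Under perfect information, the partition-function recursion of [8] takes the form
$$
F_i(h)=
\begin{cases}
\lambda u^i(h)\prod_{j\ne i}\big((1-\tau)r_j(h)+\tau r_j^0(h)\big), & h\text{ a leaf},\\
\ln\sum_a\beta^0(a\mid h)\,e^{F_i(ha)}, & h\text{ a node of player }i,\\
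\sum_aF_i(ha), & h\text{ a node of another player}.
\end{cases}\tag{3}
$$
Here $e^{F_i(h)}$ is the reference expectation of the exponential in (1), counting only the payoff collected below $h$. Hence $0\le F_i(h)\le\lambda$. At a node of player $i$, the response chooses $a$ with probability proportional to $\beta^0(a\mid h)e^{F_i(ha)}$.

It follows that $\mathcal R$ can be evaluated to any given number of bits in polynomial time. Changing $\gamma$ by $\mu$ changes each pure-strategy payoff by at most $nV\mu$, so $\mathcal R$ has Lipschitz constant $O(\lambda nV)$. For self-maps of a polytope that are computable in this sense and have a Lipschitz constant of polynomial bit length, finding an approximate fixed point belongs to PPAD [9,23]. Only hardness therefore needs proof below.

### 2.2. Centipede Games and Error Control

A *centipede game* is a game whose decision nodes lie on one path and each offer the actions stop and pass. Its payoffs are arbitrary. A reduced strategy is either a node $s$ at which to stop or the strategy $0$ of never stopping. We call $\sigma^{0i}(s)/\sigma^{0i}(0)$ the *weight* of node $s$.

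In the reductions we take $\lambda=1$ and allow payoffs in an interval $[-U,U]$. An affine change gives an equivalent instance with payoffs in $[0,1]$ and any prescribed $\lambda\ge2U$.

**Definition 2.** A completely mixed profile $\sigma$ of a centipede game is a *$\delta$-solution* if, for all $i$ and $s$,
$$
\Big|\ln\frac{\sigma^i(s)}{\sigma^i(0)}-\ln\frac{\sigma^{0i}(s)}{\sigma^{0i}(0)}-u^i(s,\sigma^{-i})+u^i(0,\sigma^{-i})\Big|\le\delta .
$$

**Lemma 1.** *Let $\Gamma$ be a centipede game with payoffs in $[-U,U]$. Let $\Gamma'$ be a game with $V$ nodes, obtained by duplicating strategies of $\Gamma$, dividing their reference probabilities among the copies, and changing payoffs by at most $\mu\le\delta/(4nV(U+1))$. For $\lambda=1$ and $\tau=0$, the response to any $\mu$-approximate QRE of $\Gamma'$ is a $\delta$-solution of $\Gamma$ once the copies are merged.*

*Proof.* Let $\gamma$ be the approximate QRE. The payoff of a pure strategy against $\gamma$ in $\Gamma'$ differs from its payoff against $\mathcal R(\gamma)$ in $\Gamma$ by at most $nV(U+1)\mu$. Substituting this into (1) and summing over copies gives the claim. ∎

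**Lemma 2.** *Let $\zeta_j=\Phi_j(\zeta_{j-1})$ for $j=1,\dots,m$, and let $M\ge2$ and $\eta>0$. Suppose that, on the ball of radius $\eta$ about $\zeta_{j-1}$, the map $\Phi_j$ is $M$-Lipschitz and $\|\widetilde\Phi_j-\Phi_j\|\le\eta M^{-m}$. Then the orbit of $\zeta_0$ under $\widetilde\Phi_1,\dots,\widetilde\Phi_m$ stays within $\eta$ of the original orbit.*

*Proof.* By induction, the error after $j$ steps is at most $\eta M^{-m}(M^j-1)/(M-1)\le\eta$. ∎

The following conventions apply to the reductions. The source instance has size $\ell$, which may be assumed large, and $o(1)$ refers to $\ell\to\infty$. A number is *moderate* if its absolute value is at most $2^{\mathrm{poly}(\ell)}$.

We choose a bounded number of parameters in succession. A *sufficiently small* parameter has the form $2^{-P(\ell)}$, and a *sufficiently large* integer has the form $P(\ell)$, where the polynomial $P$ is large enough given the earlier choices. The letter $M$ denotes moderate bounds that do not depend on the parameter being chosen.

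All constructed sequences have polynomial length. Their coefficients are moderate real numbers, computable in polynomial time to any given number of bits. Lemma 1 lets us round them once, at the end.

## 3. A Gate Formulation of the Centipede Equilibrium Conditions

A *gate* is one of the following maps of the state $(x,y,p,q)$:
$$
(a,b,c)_1:\ q\leftarrow q+x\,(be^{p+ay}-c),\qquad
(a,b,c)_2:\ p\leftarrow p+y\,(be^{q+ax}-c).\tag{4}
$$
The other coordinates are unchanged. The inverse of $(a,b,c)_i$ is $(a,-b,-c)_i$.

Given $m$ gates and $\delta>0$, we build a two-player centipede game from the end. Let $\Gamma_0$ be a leaf with payoffs $(0,0)$. If gate $k$ is $(a,b,c)_1$, then $\Gamma_k$ is obtained in two steps.

1. Put a new root $k$ of player 1 in front of $\Gamma_{k-1}$, with stopping payoffs $(a,-b/\delta)$.
2. Add $c$ to player 2's payoff at every leaf, including the new one.

Gates of player 2 are treated symmetrically. The resulting game is $\Gamma=\Gamma_m$, and every node has weight $\delta$. Inserting gates $(0,0,0)_i$ makes the players alternate.

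**Lemma 3.** *Every $\delta$-solution $\sigma$ of $\Gamma$ determines states $(x_k,y_k,p_k,q_k)$, $0\le k\le m$, starting at $(\sigma^1(0),\sigma^2(0),0,0)$. The coordinates $x_k,y_k$ are nondecreasing, and $x_m=y_m=1$. If gate $k$ is $(a,b,c)_1$, the $k$th transition is*
$$
(x,y,p,q)\mapsto\Big(x(1+\psi),\ y,\ p-\ln(1+\psi),\ q+\frac{bx\psi}{\delta}-cx(1+\psi)\Big),\tag{5}
$$
*where $\psi=\delta_ke^{p+ay}$, $|\ln(\delta_k/\delta)|\le\delta$, and $\sigma^1(k)=x\psi$. The symmetric statement holds for player 2.*

*Proof.* Let $u_k^i$ be the payoff function of $\Gamma_k$, and define
$$
x_k=\sum_{s\le k}\sigma^1(s),\qquad G_k^1=\sum_{s\le k}\sigma^2(s)\,u_k^1(0,s),\qquad p_k=\ln\frac{x_0}{x_k}-G_k^1 .
$$
Define $y_k,G_k^2,q_k$ symmetrically. The boundary conditions are immediate.

Suppose that node $k$ belongs to player 1. Her strategies $k$ and $0$ gain equally from stops nearer the root and from constants added after step $k$. Thus
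$$
u^1(k,\sigma^2)-u^1(0,\sigma^2)=ay_{k-1}-G_{k-1}^1 .
$$
Definition 2 then gives $\sigma^1(k)=x_0\delta_k\exp(ay_{k-1}-G^1_{k-1})=x_{k-1}\psi$. Finally, $G_k^1=G_{k-1}^1$ and $G_k^2=G_{k-1}^2-(b/\delta)\sigma^1(k)+cx_k$, which yields (5). ∎

On bounded sets, transition (5) tends to gate (4) as $\delta\to0$. The game therefore runs a program with registers $p,q$, whose inputs $x,y$ are the probabilities of never stopping. These inputs are not known in advance, so the program must be controlled on all of $[0,1]^2$.

## 4. Evaluating Boolean Circuits with Two Registers

We first work with simpler operations on a pair $(p,w)$. A *program* is a sequence of *upper* and *lower instructions*
$$
U_c:\ p\leftarrow p+cw,\qquad L_f:\ w\leftarrow w+f(p),
$$
where $f$ is smooth and may also depend on $(x,y)$. Every program preserves area and has an inverse program. For $\chi\in[0,1]$, the *damped* program $\Pi^\chi$ is obtained from $\Pi$ by replacing every $L_f$ with $L_{\chi f}$. Damping will account for the loss of influence between the players when $xy$ is small.

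### 4.1. Derivative Blocks

The following construction evaluates a long composition without losing the contents of either register. Given $f_1,\dots,f_k$ and $\epsilon>0$, let $C$ be the program
$$
L_{\hat f_1},\ U_1,\ \dots,\ L_{\hat f_k},\ U_1,\qquad \hat f_j(p)=\epsilon^{-j}f_j(\epsilon^{j-1}p).
$$
The *block* $\mathcal D_\epsilon(c;f_1,\dots,f_k)$ runs $C$, adds $\epsilon^kc$ to $w$, and runs $C^{-1}$. The amplitude $c$ may depend on $(x,y)$.

A block of amplitude $0$ is the identity, and changing the sign of the amplitude inverts a block. Damping multiplies the amplitude and each $f_j$ by $\chi$.

**Lemma 4.** *Let $M\ge2$ and $|p|,|w|,|c|\le M$. Put $\bar z_0=p$, $\bar z_j=f_j(\bar z_{j-1})$, and $h=f_k\circ\dots\circ f_1$. Suppose that $|f_j|,|f_j'|,|f_j''|\le M$ within distance $1$ of $\bar z_{j-1}$. If $\epsilon\le M^{-C_0k}$, where $C_0$ is an absolute constant, then the block sends $(p,w)$ to within $M^{O(k)}\sqrt\epsilon$ of*
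$$
\big(p,\ w+c\,h'(p)\big).
$$
*All intermediate states are bounded by $(M/\epsilon)^{O(k)}$.*

The proof is given in Appendix A.

### 4.2. A Trigonometric Program

Put $L=3\ell$, and let $d$ be a sufficiently large integer. For $x\in[0,1]$ and $\alpha=0,\dots,d$, define
$$
s_\alpha=2^Lx+\frac{\alpha}{d+1},\qquad
i_\alpha(x)=\Big\lfloor s_\alpha+\frac12\Big\rfloor,\qquad
W_\alpha(x)=\frac{4^d\cos^{2d}(\pi s_\alpha)}{(d+1)\binom{2d}{d}} .
$$
The function $\cos^{2d}(\pi s)$ has mean $4^{-d}\binom{2d}{d}$ and integer frequencies at most $d$. Hence $\sum_\alpha W_\alpha=1$. For a function $g$ on $\{0,\dots,2^{L+1}-1\}^2$, let
$$
\bar g(x,y)=\sum_{\alpha,\beta}W_\alpha(x)W_\beta(y)\,g\big(i_\alpha(x),i_\beta(y)\big).\tag{6}
$$
This is an average of $g$ over corners of a single unit square, each within distance $2$ of $2^L(x,y)$.

For the rest of this section, $g_1$ and $g_2$ take values in $\{-1,0,1\}$ and are given by Boolean circuits of size polynomial in $\ell$. Call a function *trigonometric* if it is an affine function of $(p,x,y)$ plus polynomially many multiples of sines of affine functions.

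**Lemma 5.** *One can construct a program with trigonometric lower instructions, depending on a further parameter $\omega$, that sends $(0,0)$ to within $1/200$ of $\omega(\bar g_2,\bar g_1)$ for all $x,y,\omega\in[0,1]$. It consists of blocks and of linear instructions fixing the origin. The parameter $\omega$ is a factor of every block amplitude and occurs nowhere else.*

*Proof.* **Step 1: a circuit as a derivative.** Let $B(i,j)$ be a circuit of NAND gates with one output. Order its wires topologically, beginning with the $2L+2$ input bits. We store them in one integer $z$, starting at the least significant digit. Each input has a field of one binary digit, each gate has a field of two, and a final digit in position $e_*$ holds the output. Initially $z=i+2^{L+1}j$.

Process the wires in order. When wire $v$ is reached, all digits below its position $e_v$ are zero. Its field holds either an input bit or the number of true inputs of a gate. Clear this field. If the wire is true, add one to the field of each gate it feeds, counted with multiplicity, and to the final digit if it is the output wire.

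The resulting increment $\Delta_v(r)$ depends only on $r=2^{-e_v}z\bmod4$; set it to zero for residues that cannot occur. Define
$$
f_v(z)=z+\sum_{r=0}^3\Delta_v(r)\,\Psi(2^{-e_v}z-r),\qquad \Psi(s)=\cos^2\frac{\pi s}{4}\,\cos^2\frac{\pi s}{2}.
$$
On the integers, $\Psi$ is the indicator of $4\mathbb Z$ and $\Psi'=0$. Thus $f_v$ performs the required step and has derivative $1$ at the integer to which it is applied.

After the last wire, $z=2^{e_*}B(i,j)$. Append the map
$$
z\mapsto \frac z2-\frac{2^{e_*}}{2\pi}\sin\big(\pi2^{-e_*}z\big),
$$
whose derivative is $0$ at $0$ and $1$ at $2^{e_*}$. The composition $h_B$ of all these trigonometric maps satisfies
$$
h_B'(i+2^{L+1}j)=B(i,j).
$$
Moreover, $|h_B'|,|h_B''|\le M$ on $\mathbb R$, independently of $d$.

**Step 2: rounding the inputs.** Let $A_d$ be the Taylor polynomial of $\arcsin$ of order $2d$. The function
$$
\tilde i_\alpha(x)=s_\alpha-\frac1{2\pi}A_d(\sin2\pi s_\alpha)
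$$
is trigonometric. If $|s_\alpha-i_\alpha|\le1/6$, then $\sin^2(2\pi s_\alpha)\le3/4$, and so $|\tilde i_\alpha-i_\alpha|\le(3/4)^d$. Otherwise $\cos^2(\pi s_\alpha)\le3/4$, and $\binom{2d}{d}\ge4^d/(2d+1)$ gives $W_\alpha\le2(3/4)^d$. In all cases, for $|p|\le2$ and $\nu>0$,
$$
W_\alpha(x)W_\beta(y)\Big|h_B'\big(\nu p+\tilde i_\alpha(x)+2^{L+1}\tilde i_\beta(y)\big)-B\big(i_\alpha(x),i_\beta(y)\big)\Big|\le M\big((3/4)^d+\nu\big).\tag{7}
$$

**Step 3: summation.** For each $(\alpha,\beta)$, form a block with amplitude $\pm\omega W_\alpha(x)W_\beta(y)/\nu$. Its first function is $\nu p+\tilde i_\alpha(x)+2^{L+1}\tilde i_\beta(y)$, and its remaining functions are the factors of $h_B$.

Choose $d$ sufficiently large, then $\nu$ and $\epsilon$ sufficiently small. By Lemma 4 and (7), these $(d+1)^2$ blocks together add $\pm\omega\bar B$ to $w$ and preserve $p$, up to an error $o(1)$.

Each $g_i$ is the difference of two Boolean functions. Add $\omega\bar g_2$ to $w$, move it into $p$ by $U_1$ followed by $L_{-p}$, and then add $\omega\bar g_1$ to $w$. ∎

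### 4.3. A Polynomial Program That Tolerates Damping

For an integer $N\ge2$, define
$$
\chi_N(s)=\sum_{j=N}^{2N}\binom{2N}{j}s^j(1-s)^{2N-j}.
$$
This polynomial is divisible by $s^N$ and maps $[0,1]$ into $[0,1]$. Markov's inequality gives $\chi_N(s)\le2s$. Hoeffding's inequality gives $1-\chi_N(s)\le e^{-N/4}$ for $s\ge3/4$.

**Lemma 6.** *One can construct an integer $D=\mathrm{poly}(\ell)$ and a program $\Pi$ with the following properties. Its lower instructions are polynomials in $(p,x,y)$ of polynomial degree and of degree at most two in $p$. For every sufficiently large $N$ and all $(x,y)\in[0,1]^2$, the orbit of $(0,0)$ under $\Pi^{\chi_N(xy)}$ satisfies $|p|\le1/20$ throughout. It ends with $(100p,w)$ within $1/60$ of $(xy)^D(\bar g_1,\bar g_2)$.*

*Proof.* **Step 1: removing the sines.** Split each lower instruction of Lemma 5 into an affine instruction and single terms $c\sin\vartheta$, where $\vartheta$ is affine with slope $\kappa\ge0$ in $p$. By Lemma 2, we may increase all slopes by a sufficiently small amount, so that every $1/\kappa$ is moderate. Here and below, whenever the first half $C$ of a block is modified, its second half is taken to be the inverse of the modified program.

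Let $\phi(z)=4z(1-z)$. Replace each term $c\sin\vartheta$ by the block
$$
\mathcal D_{\epsilon'}\big(2c/\kappa;\ \vartheta^2/4^{k+1},\ \phi,\dots,\phi\big),
$$
with $k$ copies of $\phi$. Under damping by $\chi$, Lemma 4 compares this block with the instruction that adds $cS_\chi(\vartheta)$ to $w$, where
$$
S_\chi(\vartheta)=2\chi\,\frac{\partial}{\partial\vartheta}\,(\chi\phi)^{\circ k}\big(\chi\vartheta^2/4^{k+1}\big).
$$
The map $\chi\phi$ sends $[0,1]$ into itself and is $4$-Lipschitz there. Therefore
$$
|S_\chi(\vartheta)|\le|\vartheta|\qquad\text{for }|\vartheta|\le2^{k+1},\ \chi\in[0,1].\tag{8}
$$
For $|\vartheta|\le2^k$, put $v=\arcsin(\vartheta/2^{k+1})$. The identity $\phi(\sin^2v)=\sin^2(2v)$ gives
$$
S_1(\vartheta)=\frac{\sin(2^{k+1}v)}{\cos v}=\sin\vartheta+O\big((1+|\vartheta|^3)4^{-k}\big).\tag{9}
$$

Consider the auxiliary program that uses $S_\chi$ in place of each sine and damps the affine instructions. While (8) applies, each instruction multiplies $1+|p|+|w|$ by at most a moderate factor independent of $k$. For sufficiently large $k$, induction therefore shows that the orbit and all arguments $\vartheta$ have a moderate bound independent of $k$. By (9) and Lemma 2, for such $k$ and $\chi=1$ the auxiliary program reproduces the trigonometric one up to $o(1)$.

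With $k$ now fixed, $S_\chi$ has a moderate Lipschitz constant on $|\vartheta|\le2^{k+1}$. Choose $\epsilon'$ sufficiently small. Lemmas 2 and 4 show that the program with the new blocks follows the auxiliary one, uniformly in $x,y,\chi,\omega\in[0,1]$. Its instructions are polynomial, and its orbit from the origin has three properties:

- It is moderate for all $x,y,\chi,\omega\in[0,1]$.
- For $\chi=1$, it ends at a point $(\tilde g_2,\tilde g_1)$ within $1/100$ of $\omega(\bar g_2,\bar g_1)$.
- For $\omega=0$ and every $\chi$, it ends exactly at the origin, because each block of Lemma 5 has become a program followed by its inverse.

**Step 2: scaling.** Rescaling a register by a nonzero constant turns instructions into instructions of the same kind and commutes with damping. Rescale $p$ by a sufficiently small factor $\xi$, so that $|p|\le1/100$ along all these orbits. Then append $U_{1/100}$ and $L_{-100p}$. For $\chi=1$, the final state is
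$$
\big(\tilde g_1/100+\xi\tilde g_2,\ -100\xi\tilde g_2\big).
$$
Finally, rescale $w$ by $-1/(100\xi)$.

For $\chi=1$, the orbit now ends with $(100p,w)$ within $1/80$ of $\omega(\bar g_1,\bar g_2)$. For $\omega=0$, it still ends at the origin. In both cases $|p|\le1/40$ throughout.

**Step 3: covering the square.** Substitute $\omega=(xy)^D$ with $D$ sufficiently large. If $xy\le3/4$, Lemma 2 keeps the orbit within $o(1)$ of the orbit for $\omega=0$, whatever $\chi$ is. If $xy\ge3/4$ and $N$ is sufficiently large, Lemma 2 keeps the orbit for $\chi_N(xy)$ within $o(1)$ of the orbit for $\chi=1$. The claim follows in both cases. ∎

### 4.4. Implementation by Gates

We now return to the gates (4). The following result is the main tool of the reduction.

**Theorem 1.** *Given polynomial-size circuits for $g_1,g_2$ with values in $\{-1,0,1\}$, one can construct in polynomial time a number $\theta>0$ with $1/\theta$ moderate, an integer $D=\mathrm{poly}(\ell)$, and a sequence of gates with $0\le a\le1$, such that the following holds. For every $(x,y)\in[0,1]^2$, the orbit of $(x,y,0,0)$ satisfies $|p|,|q|\le4$ and ends with*
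$$
|100p-(xy)^D\bar g_1|\le\frac1{50},\qquad
\Big|\frac{y(e^q-1)}{\theta}-(xy)^D\bar g_2\Big|\le\frac1{50},\qquad |q|\le2^{-\ell}.\tag{10}
$$

*Proof.* In the damped program of Lemma 6, replace $w$ by a register $Q$ with instructions
$$
p\leftarrow p+cyQ,\qquad Q\leftarrow Q+\frac{\chi_N(xy)}{y}\,f(p,x,y).\tag{11}
$$
The factor $\chi_N(xy)/y$ is a polynomial with values in $[0,2]$. The new orbit has the same values of $p$, and $w=yQ$. Both $|Q|$ and the Lipschitz constants near the orbit have moderate bounds independent of $N$.

We store $Q$ as $q=\theta Q$ and choose $\theta$ last. By Lemma 2, it suffices to implement each instruction (11) on the region $|p|\le1/4$, $|Q|\le M$, within a sufficiently small tolerance that does not depend on $N$.

An upper instruction is implemented by the gate $(0,c/\theta,c/\theta)_2$, which adds $cyQ+O(M\theta)$ to $p$.

For a lower instruction, we first approximate the added function by a polynomially long sum of terms
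$$
c\,y\,\zeta\,e^{b\zeta+a'x},\qquad \zeta=xe^{p+ay},\quad a,a'\in[0,1],\quad b\in(0,1],\tag{12}
$$
with $c$ and $1/b$ moderate. This takes three substitutions.

1. For $j=0,1,2$, expand $\ln^j(1+v)/(1+v)$ about $0$ and put $v=e^p-1$. Since $|v|<1/3$, this approximates $p^j$ within $O(2^{-N})$ by a combination of $e^p,\dots,e^{Np}$. Choose $N$ sufficiently large. Because $x^Ny^{N-1}$ divides $\chi_N(xy)/y$, the added function becomes a combination of terms $y(xe^p)^kx^iy^j$ with $k\ge1$ and $i,j\ge0$.
2. In the factor $x^iy^j$, replace $x$ by $(e^{\nu_1x}-1)/\nu_1$, and similarly for $y$, with $\nu_1$ sufficiently small. Expanding gives terms $y\zeta^ke^{a'x}$.
3. Replace $\zeta^k$ by $\zeta e^{\nu_2\zeta}\big((e^{\nu_2\zeta}-1)/\nu_2\big)^{k-1}$, with $\nu_2$ sufficiently small. Expanding gives terms of the form (12).

Each term (12) is implemented by the three gates
$$
(a,b,0)_1,\qquad(a',-\theta c/b,0)_2,\qquad(a,-b,0)_1 .
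$$
The first makes $q=\theta Q+b\zeta$, which is less than $4$ in absolute value. The second changes $p$ by
$$
\Delta=-\theta\,(c/b)\,y\,e^{\theta Q+b\zeta+a'x}=O(M\theta).
$$
After the third,
$$
q=\theta Q+b\zeta(1-e^{\Delta})=\theta\big(Q+c\,y\,\zeta\,e^{b\zeta+a'x}+O(M\theta)\big).
$$
For sufficiently small $\theta$, all instructions are thus implemented within the tolerance. Since $y(e^q-1)/\theta=yQ+O(M\theta)$, Lemma 6 gives (10). ∎

## 5. PPAD-Completeness for Two Players

We reduce from the two-dimensional discrete Brouwer problem. A circuit colors the points $(I,J)$ of a square grid $\{0,\dots,2^k-1\}^2$ with colors $0,1,2$. Points with $I=0$ have color 1, the other points with $J=0$ have color 2, and the remaining boundary points have color 0. Chen and Deng [16] proved that finding a unit square whose corners show all three colors is PPAD-complete.

Extend the coloring to $\mathbb Z^2$ as follows. Outside the grid, use color 1 when $I\le0$, color 2 when $I>0$ and $J\le0$, and color 0 otherwise. This creates no new trichromatic square. If the instance has size $\ell\ge k$, then:

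- every point with $I\le0$ has color 1, and no point with $I\ge2^\ell$ does;
- no point with $J\le0$ has color 0, and no point with $J\ge2^\ell$ has color 2.

**Theorem 2.** *Finding a $\mu$-approximate QRE with $\tau=0$ is PPAD-complete for two-player alternating centipede games in which every node has the same weight $\delta$. Here the payoffs, $\delta$, $\lambda$, and $\mu$ are given in binary.*

*Proof.* **Step 1: the game.** Give the point $(i,j)$ the color of
$$
(I,J)=(8^\ell-4^\ell-i,\ 8^\ell-4^\ell-j).
$$
Let $(g_1,g_2)$ equal $(1,0)$ on color 1, $(-1,1)$ on color 2, and $(-1,-1)$ on color 0. Take the gates of Theorem 1. Put $\rho=2^{-\ell}$, choose $\delta$ sufficiently small, and let $A=\ln(\rho/\delta)$, which is positive and polynomially bounded. Append the four gates
$$
(A,0,0)_1,\qquad(0,1/\theta,1/\theta)_2,\qquad(0,1,1)_1,\qquad(A,0,0)_2,\tag{13}
$$
and let $\Gamma$ be the associated game of Section 3.

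**Step 2: the root conditions.** Let $\sigma$ be any $\delta$-solution, and put $x=\sigma^1(0)$ and $y=\sigma^2(0)$. Let $(p_*,q_*)$ be the final registers in Theorem 1 for these inputs, and put $w_*=y(e^{q_*}-1)/\theta$.

Near the orbit of Theorem 1, transition (5) differs from the corresponding gate by $O(M\delta)$. By Lemmas 2 and 3, the state of $\sigma$ just before the gates (13) is therefore $(x,y,p_*,q_*)+O(M\delta)$, where $M\delta=o(\rho)$. We apply (5) to the last four gates directly.

The first has $\psi_1=(1+o(1))\rho\,e^{p_*+A(y'-1)}$, where $y'\in[y,1]$ is the current second coordinate. Thus $\psi_1=O(\rho)$, and $p$ changes by $o(1)$. The second and third have $\psi=O(\delta)$. The second makes $p=p_*+w_*+o(1)$. After the third, the first coordinate equals $1$, so $q=e^{p_*+w_*}-1+o(1)$. The fourth has $\psi_2=(1+o(1))\rho e^q=O(\rho)$.

The conditions $x_m=y_m=1$ now read $x(1+\psi_1)=1+o(\rho)$ and $y(1+\psi_2)=1+o(\rho)$. Hence $1-x$ and $1-y$ are $O(\rho)$, which gives $A(y'-1)=o(1)$ and $(xy)^D=1-o(1)$. Writing $X=(1-x)/\rho$ and $Y=(1-y)/\rho$, we obtain
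$$
X=e^{p_*}+o(1),\qquad Y=\exp\big(e^{p_*+w_*}-1\big)+o(1).\tag{14}
$$

**Step 3: a trichromatic square.** Let $\pi_0,\pi_1,\pi_2$ be the total weights of the three colors in the average (6). Then $\bar g_1=2\pi_1-1$ and $\bar g_2=\pi_2-\pi_0$. Every point in that average satisfies
$$
I=4^\ell(X-1)+O(1),\qquad J=4^\ell(Y-1)+O(1).
$$

Suppose that $|\bar g_1|\ge1/2$. By (10), $p_*$ has the sign of $\bar g_1$ and $|p_*|\ge0.004$. By (14), every point in the average has $|I|>2^\ell$, with that same sign. A positive sign forces $\bar g_1=-1$, and a negative sign forces $\bar g_1=1$. Both are contradictions.

Suppose next that $|\bar g_2|\ge1/4$. Since $|p_*|\le0.011$, the sum $p_*+w_*$ has the sign of $\bar g_2$ and absolute value at least $1/5$. Every point in the average then has $|J|>2^\ell$, with that sign. A positive sign forces $\pi_2=0$ and $\bar g_2\le0$. A negative sign forces $\pi_0=0$ and $\bar g_2\ge0$. Again both are contradictions.

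Consequently $\pi_1>1/4$ and $\pi_0+\pi_2>1/4>|\pi_2-\pi_0|$. All three weights are positive, so the unit square in (6) is trichromatic.

**Step 4: decoding.** Choose $\mu$ sufficiently small and round the payoffs within $\mu$. By Lemma 1, the response to any $\mu$-approximate QRE $\gamma$ is a $\delta$-solution. Its values $x,y$ are within $\mu$ of two coordinates of $\gamma$. Testing the boundedly many nearby unit squares solves the Brouwer instance. ∎

The same construction applies to standard logistic QRE, to the perturbed variant, and to constant relative accuracy.

**Theorem 3.** *With numerical data in binary except where stated, the following hold.*

*(a) Finding a $\mu$-approximate standard logistic QRE is PPAD-complete for two-player perfect-information games without chance moves in which each player's payoffs are pairwise distinct.*

*(b) Fix a rational $\varepsilon_0\in(0,1)$. Finding a $\mu$-approximate QRE with parameters (2) at $t=1/T$, where $T$ is given in unary, is PPAD-complete for the games and reference profiles of Theorem 2.*

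*(c) For the games and reference profiles of Theorem 2, with $\tau=0$, it is PPAD-hard to estimate all probabilities $\sigma^i(s)$ of some exact QRE within a factor $1.002$.*

*Proof.* (a) In Theorem 2, take $\delta=K^{-K}$ for a sufficiently large integer $K$. Replace the last leaf by an endgame in which all leaves carry its payoffs. Player 1 chooses among $K$ actions, and then player 2 does. Unless player 2 takes the first action, player 1 again chooses among $K$ actions.

The endgame has $O(K^3)$ nodes. Player 1 has $K\cdot K^{K-1}$ reduced strategies in it, and player 2 has $K^K$. Each strategy of never stopping thus has $1/\delta$ copies, so the uniform reference profile induces the required weights. Perturb the payoffs by at most $\mu$ to make them distinct, and apply Lemma 1.

(b) Let $T\ge2$, so that $\tau=\varepsilon_0/T\le1/2$, and work first with $\lambda=1$. Divide the payoffs of $\Gamma$ by $1-\tau$. Immediately after each old node of player $i$, insert a node of the opponent and then a node of $i$, both of weight $\delta$. A player who stops at a new node receives $-E/\tau$.

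Choose the other player's payoffs at the new nodes so that all old strategies of a player, including $0$, earn the same against the opponent's reference strategy. To see that this is possible, consider two consecutive old strategies of player $i$. Their payoff difference is affine in $i$'s payoff at the first new node between them, with a slope of absolute value at least $\delta/2$. That payoff affects no other consecutive difference. We use it to make the difference zero and set the unused payoffs to zero. The resulting payoffs have a moderate bound $M$ independent of $E$ and $T$.

The trembles now contribute the same amount to every old strategy, and so cancel from their odds in (1). Because of the trembles, the opponent never stops with probability at least $\tau/2$. Every response therefore gives each new strategy probability at most $e^{M-E/2}$. Choose $E$ moderate and large enough to make this sufficiently small. For sufficiently small $\mu$, the estimate in Lemma 1 shows that the response to a $\mu$-approximate QRE, conditioned on the old strategies, is a $\delta$-solution of $\Gamma$.

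All payoffs are $O(ET)$ in absolute value, whereas $e^{T-1}-1$ grows exponentially in $T$. For a polynomially bounded $T$, dividing them by $e^{T-1}-1$ and adding $1/2$ puts them in $[0,1]$. Rounding gives the required instance.

(c) For each parity class $\varpi\in\{0,1\}^2$ and each binary digit $k$ of $(i,j)$, define a function $g^{\varpi,k}$. It equals $\pm1$, according to that digit, when $(i,j)\equiv\varpi\pmod2$, and equals $0$ otherwise.

For each such function, take the gates of Theorem 1 for $(g^{\varpi,k},0)$, then a marked gate $(0,0,0)_1$, and then the inverse gates. Use the same $d$ throughout, and place all these sequences before the gates of Theorem 2. Each sequence composes to the identity, so that proof is unaffected.

In an exact QRE, the stopping probability at a marked node is $(1+o(1))\delta e^p$, where $|100p-\bar g^{\varpi,k}|\le1/50+o(1)$. The corners of a unit square have distinct parity classes, and one of them has weight at least $1/4$ in (6). For its class, $|p|\ge0.0023-o(1)>\ln1.002$, and the sign of $p$ gives the $k$th digit of that corner. The estimates thus produce four candidate points, one of which is a corner of a trichromatic square. ∎

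By part (b), unless PPAD = FP, no method computes points on the path of [8] in time polynomial in the game size, $1/t$, and $\log(1/\mu)$. This holds even for two-player centipede games.

## 6. Dependence on the Number of Players

In Theorem 2, both $\lambda$ and $1/\mu$ are exponentially large. For a fixed number of players, at least one of them must be superpolynomial for hardness to hold. The argument adapts the dynamic program of Kearns et al. [24] for graphical games on trees.

**Theorem 4.** *For an $n$-player perfect-information game with payoffs in $[0,1]$, any reference profile $\beta^0$, and any $\tau\in[0,1)$, a $\mu$-approximate QRE can be computed in time $\big(nV(1+\lambda)/\mu\big)^{O(n)}$ times a polynomial in the input length.*

*Proof.* Splitting a node into consecutive binary nodes of the same player does not change the reduced normal form, so assume that the tree is binary.

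Label each node $h$ by a pair $(r(h),F(h))\in[0,1]^n\times[0,\lambda]^n$. An exact QRE exists by Brouwer's theorem. Its labels satisfy (3), the root condition $r=(1,\dots,1)$, and, at each node $h$ of player $i$,
$$
r_i(ha)=r_i(h)\beta(a\mid h),\qquad r_j(ha)=r_j(h)\ \ (j\ne i),
$$
where $\beta(a\mid h)\propto\beta^0(a\mid h)e^{F_i(ha)}$. Each equation involves only one node and its children and has Lipschitz constant $K=O(n(1+\lambda))$.

Rounding these labels to a grid of mesh $\epsilon$ satisfies all equations within $K\epsilon$. A dynamic program therefore finds a grid labeling that satisfies them within $2K\epsilon$, the extra margin allowing for finite precision. Working upward, it records the labels of each node that extend to its subtree. This takes $V\big((1+\lambda)/\epsilon\big)^{O(n)}$ tests.

Let $\gamma$ be the realization plan of the behavior profile $\beta$ defined by this labeling. Summing errors along paths shows that its weights are within $O(VK\epsilon)$ of the labels $r$. The error at an internal node of (3) is at most the local error plus the errors at its children. Hence the true values of $F$ at $\gamma$ are within $O(V^2K^2\epsilon)$ of their labels.

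The behavior profile of the response is then within $O(V^2K^2\epsilon)$ of $\beta$, and $\|\gamma-\mathcal R(\gamma)\|=O(V^3K^2\epsilon)$. Take $\epsilon$ to be a small constant multiple of $\mu/(V^3K^2)$, and round $\beta$ within $\epsilon$. ∎

When $n$ grows, we use the problem Pure-Circuit, which is PPAD-complete [25]. An instance has a set of variables, each the output of exactly one gate, and asks for values in $\{0,1,\bot\}$ satisfying all gates. There are two kinds of gate:

- A NOR gate must output $1$ if both inputs are $0$, and must output $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must be Boolean, and both must equal the input if the input is Boolean.

**Theorem 5.** *When the number of players is part of the input, finding a $\mu$-approximate standard logistic QRE of a centipede game with payoffs in $[0,1]$ is PPAD-complete, even if $\lambda$ and $1/\mu$ are polynomially bounded.*

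*Proof.* Take an instance with $\ell$ variables. To each variable $v$, assign an affine function
$$
H_v(X)=c_v+\sum_uc_{vu}X_u .
$$
For the output of a NOR gate with inputs $u,u'$, use $100(X_u+X_{u'}-1/2)$. For the outputs of a PURIFY gate with input $u$, use $100(0.3-X_u)$ and $100(0.7-X_u)$.

Suppose that $X\ge0$ satisfies
$$
X_v=\exp\big(-e^{H_v(X)}\big)+o(1)\quad\text{for all }v.\tag{15}
$$
Read $X_v\le0.1$ as $0$, $X_v\ge0.9$ as $1$, and other values as $\bot$. Then $H_v\ge20$ gives $0$ and $H_v\le-20$ gives $1$, so every gate is satisfied. It remains to enforce (15).

Put $\rho=\ell^{-2}$ and $\delta=\ell^{-4}$. The players are $v$ and $v^*$ for each variable $v$, together with one player $\circ$. Set $c_{v\circ}=-\sum_uc_{vu}$. The game has three stages, and all unspecified payoffs are zero.

1. Each variable player $v$ has a node of weight $\rho$.
2. Each $v^*$ has a node of weight $\delta$. Stopping pays $c_v$ to $v^*$ and $1/\delta$ to $v$.
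3. Each variable player $u$, and also $u=\circ$, has a node of weight $\delta$. Stopping pays $1$ to $u$ and $-c_{vu}/(e\rho\delta)$ to each $v^*$.

Consider a $\delta$-solution. Let $\rho X_v$ be the probability that $v$ assigns to stopping in stage 1, and put $X_\circ=0$. Never stopping gives $v$ a nonnegative payoff, so $X_v\le2$.

Let $P$ be the probability that play reaches stage 3. There, player $u$ stops with conditional probability $(1+O(\delta))\delta e^{R_u}$, where $R_u$ is the probability that no other player stops earlier. Hence $R_u=P(1+O(\ell\delta))/(1-\rho X_u)$, and play ends at her stage-3 node with probability
$$
\delta Pe^P\big(1+\rho PX_u+o(\rho)\big).
$$
The coefficients $c_{vu}$, including $c_{v\circ}$, sum to zero, and at most three are nonzero. Never stopping therefore pays $v^*$ the amount
$$
-P'Pe^{P-1}\sum_uc_{vu}X_u+o(1),\qquad P'=P/\sigma^{v^*}(0)\le1 .
$$
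This is bounded by a constant, so each stopping probability in stage 2 is $O(\delta)$.

It follows that every decision node is reached with probability $1-o(1)$. Thus $v^*$ stops with probability $\delta e^{H_v(X)+o(1)}$, and never stopping pays $v$ the amount $e^{H_v(X)}+o(1)$. This gives (15).

To obtain the weights from a uniform reference profile, repeat each stage-1 node $\ell^2$ times in succession. Then append $\ell^4-1$ nodes with zero payoffs for each player. The payoffs are $O(\ell^6)$, so Lemma 1 applies with inverse-polynomial $\mu$, and normalization gives $\lambda=O(\ell^6)$. ∎

## 7. Conclusion

Perfect information makes Nash equilibrium and agent QRE easy to compute, but it does not do the same for normal-form logistic QRE. With two players, the problem is PPAD-complete for binary data and solvable in pseudo-polynomial time. With an unbounded number of players, it is PPAD-complete for polynomially bounded data. The hardness comes from the feedback between reach probabilities and continuation values, which is already present on a single path.

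The two-player instances have an exponentially large rationality parameter and exponentially small stopping probabilities. We have not determined whether two-player hardness persists at polynomial $\lambda$ and exponentially small $\mu$. Our result for the uniform reference profile also uses a three-move endgame, and the case of pure two-player centipede games with that profile remains open.

## Appendix A. The Derivative Estimate in Lemma 4

Start $C$ at any point $(z_0,v_0)$ of the box
$$
\mathcal B=\big\{|z_0-p|\le\sqrt\epsilon,\ \ |v_0|\le M^{k+3}\big\}.
$$
Let $(z_j,v_j)$ be $\epsilon^j$ times the state after $2j$ instructions. The definition of $C$ gives
$$
v_j=\epsilon v_{j-1}+f_j(z_{j-1}),\qquad z_j=\epsilon z_{j-1}+v_j .
$$
For $C_0$ large enough, induction on $j$ yields $|v_j|\le M^{k+3}$ and
$$
|z_j-\bar z_j|\le M|z_{j-1}-\bar z_{j-1}|+2M^{k+3}\epsilon\le M^{O(k)}\sqrt\epsilon<1 .
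$$

The Jacobian matrix of the $j$th step is
$$
\begin{pmatrix}f_j'(z_{j-1})+\epsilon&\epsilon\\ f_j'(z_{j-1})&\epsilon\end{pmatrix}.
$$
It is within $M^{O(k)}\sqrt\epsilon$ of $f_j'(\bar z_{j-1})\begin{pmatrix}1&0\\1&0\end{pmatrix}$, and its second column has norm $\epsilon$. Regard $H=z_k$ as a function of $(z_0,v_0)$. Multiplying the Jacobian matrices shows that, throughout $\mathcal B$,
$$
|\partial_1H-h'(p)|\le M^{O(k)}\sqrt\epsilon,\qquad|\partial_2H|\le M^{O(k)}\epsilon.\tag{A1}
$$

Now define
$$
\zeta(s)=C^{-1}\big(C(p,w)+(0,\epsilon^ks)\big),
$$
so that the block outputs $\zeta(c)$. The map $C$ has Jacobian determinant $1$ and first component $\epsilon^{-k}H$. Therefore
$$
\zeta'(s)=(-\partial_2H,\ \partial_1H)\big(\zeta(s)\big),\qquad\zeta(0)=(p,w).
$$

Suppose that $|s|\le M$ and that the curve has remained in $\mathcal B$ up to $s$. By (A1), its first coordinate has moved by at most $M^{O(k)}\epsilon<\sqrt\epsilon$. Its second coordinate is at most $M+M(M^k+1)<M^{k+3}$ in absolute value. The curve thus cannot reach the boundary of $\mathcal B$ for $|s|\le M$. Integrating (A1) from $0$ to $c$ gives the stated approximation.

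The intermediate states of the block are those of $C$ started at $\zeta(0)$ and, in reverse order, those of $C$ started at $\zeta(c)$. Both points lie in $\mathcal B$, so all these states are bounded by $(M/\epsilon)^{O(k)}$. ∎
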